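# Conditional Probability Trees Are Nearly Optimal among Deterministic Logarithmic-Time Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction from $k$-class probability estimation to binary regression has regret factor $C$ if its squared error is always at most $C$ times the regret of the regressor. The conditional probability tree runs in time $O(\log k)$ and has factor $O(\log^2 k)$. Langford (COLT 2010) asked for a constant factor in the same time, or for a proof that no deterministic reduction achieves one. We give such a proof and determine the right exponent: every deterministic reduction with $O(\log k)$ oracle calls has factor $\Omega(\log^2 k/(\log\log k)^9)$. The bound allows real-valued training labels and adaptive prediction. It continues to hold when prediction may use any polylogarithmic number of calls. We also give a deterministic reduction with a constant factor and $O(\log^6 k)$ calls, where the earlier constructions need $k^{\Omega(1)}$.

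## 1 Introduction

In language modeling or advertising, one estimates the probability of a label among $k$ possibilities, and $k$ is too large to visit every label for every example. The standard remedy places the labels at the leaves of a binary tree and learns the probability of each turn. This takes $O(\log k)$ calls to a regressor. The errors along a path add up, however, and the squared error can be of order $\log^2 k$ times that of an average regressor [3]. Output codes lose only a factor of $4$, but use $\Theta(k)$ calls [7].

Langford [6] posed the problem of achieving both $O(\log k)$ computation and a constant factor, or of proving this impossible for deterministic algorithms. Our main result, Theorem 2 in Section 6, proves it impossible. A deterministic reduction with at most $m\ge\log k$ training calls per example and at most $q$ test calls per prediction has regret factor

$$
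C\;\ge\; c\,\frac{\log^2 k}{(m/\log k)^7\,\log^9(2mq)},
$$

where $c>0$ is an absolute constant. In logarithmic time, the tree is therefore optimal up to a power of $\log\log k$. Since $q$ enters only through its logarithm, cheap training cannot be repaired by any polylogarithmic effort at test time.

The proof has three parts. In Section 4 we show that a regret bound forces an exact linear representation of the indicator of each label, with coefficients controlled by $C$. In Section 6.1 we show that the regression problems shared by many labels cannot distinguish a typical label from a suitable measure on other labels, which we call its twin. The distinction must then be made by problems shared by fewer labels. In Sections 6.2 and 6.3 we plant twins at almost $\log k$ scales so that they do not interfere, and each scale requires its own large coefficients.

Section 5 contains the complementary upper bound: $O(\log^6 k)$ deterministic calls suffice for a constant factor. Section 7 states what remains open.

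## 2 Related Work

Langford and Beygelzimer [7] introduced probabilistic error-correcting output codes (PECOC), which have factor $4$. Beygelzimer, Langford, Lifshits, Sorkin and Strehl [3] proved the factor $\lceil\log_2k\rceil^2$ for the binary tree. They also placed PECOC at the vertices of a $\beta$-ary tree, obtaining a factor of at most $4\log_\beta^2k$ with $O(\beta\log_\beta k)$ calls. This is the closest earlier work, and the question of [6] concerns its trade-off. We know of no published lower bound for general reductions that grows with $k$. Our results show that this trade-off is nearly optimal at its logarithmic end and far from optimal at its constant-factor end.

Our upper bound uses the trees of [3] as components. It also uses Reed–Solomon codes as deterministic hash families, as is done for point queries in data streams [8]. Hashing leaves a bias from collisions. A multiplicative regret bound tolerates no bias, so we must remove it exactly.

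Three ideas in the lower bound have precedents elsewhere. Lemma 5 rests on the principle that a matrix of low rank cannot be close to the identity; see Alon [1]. Lemma 4 is in the spirit of the extraction of spread families in work on sunflowers [2], although we need a simultaneous partition of every set in the family. The random coloring in Section 6.2 acts as a Bloom filter [4]. We prove all of these steps. The only non-elementary result we quote is Kakutani's fixed point theorem [5].

## 3 Preliminaries

Logarithms are to base $2$. For a signed measure $v$ and a function $f$ on a finite set, we write $v(f)=\sum_z v_zf(z)$. We write $1_y$ for the indicator of $y$ and $\delta_y$ for the point mass at $y$.

### 3.1 Reductions

We use the model of [6]. Let $D$ be a distribution on $\mathcal X\times\{1,\dots,k\}$. A reduction consists of two algorithms.

The *training algorithm* maps $(x,y)$ to a nonempty list of at most $m$ examples $(x',y')$ with $y'\in[0,1]$. Drawing $(x,y)\sim D$ and then a uniform entry of the list defines a distribution $D'$.

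An *oracle* is any function $B$ from features $x'$ to $[0,1]$. The *test algorithm* receives $(x,y)$, evaluates $B$ on at most $q$ adaptively chosen features, and returns $\hat p(y\mid x)$. We take $q\ge1$.

**Definition 1.** A reduction has *regret factor* $C\ge1$ if, for all $D$ and $B$,

$$
\mathbb E_{(x,y)\sim D}\big(\hat p(y\mid x)-D(y\mid x)\big)^2\le C\,\mathbb E_{x'\sim D'}\big(B(x')-\mathbb E_{D'}[y'\mid x']\big)^2 .
$$

Both algorithms are deterministic throughout. Our lower bound counts only oracle calls and leaves all other computation free.

### 3.2 Nodes

Fix $x$ and let $p=D(\cdot\mid x)$. We call the features produced by the training algorithm *nodes*, and denote the finite set of nodes by $J$. For a label $z$, let $n_j(z)$ be the number of its examples with feature $j$, and let $s_j(z)\in[0,n_j(z)]$ be the sum of their labels. The nodes of $z$ are $S(z)=\{j:n_j(z)\ge1\}$.

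If every list has length exactly $m$, the optimal prediction at $j$ is $\mu_j(p)=p(s_j)/p(n_j)$. Definition 1 then gives

$$
\sum_y p_y(\hat p_y-p_y)^2\le\frac Cm\sum_{j}p(n_j)\big(B(j)-\mu_j(p)\big)^2. \tag{1}
$$

### 3.3 Degenerate Reductions

The training algorithm does not read the predictions of $B$. Without this convention the problem would be vacuous. The algorithm could always supply the label in $\{0,1\}$ farther from $B(x')$, which makes the oracle's regret at least $1/4$. Any estimate in $[0,1]$ would then have factor $4$.

## 4 Behavior of Deterministic Reductions

In this section the reduction has factor $C$ and every list has length $m$.

**Definition 2.** Let $p$ have full support. A vector $g\in\mathbb R^J$ *represents $y$ at $p$* if, as functions of the label,

$$
1_y=p_y+\sum_{j}F_j,\qquad F_j:=g_j\big(s_j-\mu_j(p)\,n_j\big). \tag{2}
$$

Its *cost* is $\sum_j p(n_j)g_j^2$.

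We will often use that $p(F_j)=0$ and $|F_j|\le|g_j|n_j$. The first lemma linearizes the test algorithm, without assuming that it is continuous.

**Lemma 1.** *For every $y$ and every $p$ of full support, some $g$ with at most $q$ nonzero entries represents $y$ at $p$ with cost at most $C/(mp_y)$.*

*Proof.* Let all oracles vanish outside $J$. For $Q\subseteq J$ with $|Q|\le q$, let $\Omega_Q$ be the set of $p'$ in the open simplex for which the test algorithm, on input $y$ and oracle $\mu(p')$, queries exactly the nodes $Q$. By (1), its output on that oracle is $p'_y$.

Take $p'\in\Omega_Q$ and any $p$ of full support. Let $B$ equal $\mu(p')$ on $Q$ and $\mu(p)$ on $J\setminus Q$. The test algorithm receives the same answers from $B$ as from $\mu(p')$, so it outputs $p'_y$. Applying (1) at $p$ gives

$$
p_y(p'_y-p_y)^2\le\frac Cm\sum_{j\in Q}p(n_j)\big(\mu_j(p')-\mu_j(p)\big)^2 .
$$

By continuity, this holds for all $p'$ in the closure of $\Omega_Q$ within the open simplex.

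Suppose that $p$ lies in the interior of this closure. Put $\varphi_j=s_j-\mu_j(p)n_j$ and $p'=p+\eta v$, where $v(1)=0$. Then $\mu_j(p')-\mu_j(p)=\eta\,v(\varphi_j)/p'(n_j)$. Dividing by $\eta^2$ and letting $\eta\to0$, we get

$$
v(1_y-p_y)^2\le\frac{C}{mp_y}\sum_{j\in Q}\frac{v(\varphi_j)^2}{p(n_j)} .
$$

Neither side changes when a multiple of $p$ is added to $v$, so the inequality holds for all $v$. Thus $v(1_y-p_y)$ is a linear functional of the vector $\big(v(\varphi_j)/\sqrt{p(n_j)}\big)_{j\in Q}$, with squared norm at most $C/(mp_y)$. Writing its coefficients as $g_j\sqrt{p(n_j)}$ proves the claim at $p$.

Finitely many closures cover the open simplex, and the boundary of a closed set is nowhere dense. The claim therefore holds for a dense set of $p$. For any other $p$, take a sequence from this set that converges to $p$ and uses a fixed $Q$. The cost bound keeps the coefficients bounded, and any limit point of them works. ∎

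The cost says little about $g_j$ when $p(n_j)$ is tiny. We would like to add some probability to the queried nodes, but doing so changes the queries. A fixed point resolves this circularity.

**Lemma 2.** *Let $0<\kappa\le1/2$, and let $p^0\ge0$ have total mass $1-\kappa$ and $p^0_y\ge1/2$. There are a distribution $\nu$ of full support and a vector $g$ representing $y$ at $p=p^0+\kappa\nu$ such that*

$$
\sum_jp(n_j)g_j^2\le\frac{2C}m,\qquad \|g\|_2^2\le\frac{4qC}{m\kappa}.
$$

*Proof.* For each node $j$, fix a label $z_j$ with $j\in S(z_j)$. For each $Q$ with $|Q|\le q$, fix a distribution $\sigma_Q$ that gives mass at least $1/q$ to every $z_j$ with $j\in Q$. For a distribution $\sigma$, let $\nu(\sigma)$ be the average of $\sigma$ and the uniform distribution.

Call $Q$ *valid for $\sigma$* if it supports a representation $g^Q$ of $y$ at $p^0+\kappa\nu(\sigma)$ with cost at most $2C/m$. By Lemma 1, some $Q$ is always valid. For each $Q$, the set of $\sigma$ for which it is valid is closed, because the coefficients are uniformly bounded.

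Kakutani's theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point, provided it has a closed graph and nonempty convex values. It applies to
$$\sigma\mapsto\operatorname{conv}\{\sigma_Q:Q\text{ valid for }\sigma\}.$$
We obtain a convex combination $\sigma=\sum_Q\lambda_Q\sigma_Q$ over sets valid for $\sigma$.

Take $\nu=\nu(\sigma)$ and $g=\sum_Q\lambda_Qg^Q$. This vector represents $y$ at $p$, and by convexity its cost is at most $2C/m$. With $\omega_j=\sum_{Q\ni j}\lambda_Q$ we have $p(n_j)\ge\kappa\omega_j/(2q)$. Hence

$$
g_j^2\le\omega_j\sum_Q\lambda_Q(g_j^Q)^2\le\frac{2q}{\kappa}\sum_Q\lambda_Q\,p(n_j)(g_j^Q)^2 .
$$

Summing over $j$ finishes the proof. ∎

## 5 Analysis of Tree Reductions

Before turning to the lower bound, we examine what trees can achieve. Table 1 compares the reductions.

| Reduction | Training and test calls | Regret factor |
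|---|---|---|
| PECOC [7] | $O(k)$ | $4$ |
| $\beta$-ary tree [3] | $O(\beta\log_\beta k)$ | $4\log_\beta^2k$ |
| Binary tree [3] | $\lceil\log k\rceil$ | $\lceil\log k\rceil^2$ |
| Theorem 1 | $O(\log^6k)$ | $580$ |
| Any deterministic reduction (Theorem 2) | $O(\log k)$ | $\Omega(\log^2k/(\log\log k)^9)$ |

*Table 1: Oracle calls and regret factors.*

Let $P$ be a distribution on strings $a$ of length $h$. A tree estimates $P(a)$ by $\hat P(a)=\prod_i\hat P(a_i\mid a_{<i})$. We use two kinds.

- A *binary tree* has one node per proper prefix, trained on the next bit.
- A *code tree* uses the alphabet $\Sigma=\{0,1\}^b$ of size $\beta$. For every $i$ and $\xi\in\Sigma$, the string $a$ trains the node $(a_{<i},\xi)$ with label $(1+(-1)^{\langle\xi,a_i\rangle})/2$. The estimate $\hat P(a_i\mid a_{<i})$ is $\beta^{-1}\sum_\xi(-1)^{\langle\xi,a_i\rangle}(2B(a_{<i},\xi)-1)$, clipped to $[0,1]$. By orthogonality of characters, it is exact for the optimal oracle.

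The next lemma is a version of the analysis in [3].

**Lemma 3.** *Let $\rho$ be the regret of the oracle on a tree of depth $h$. A binary tree satisfies $\|\hat P-P\|_1\le2h\sqrt\rho$, and a code tree satisfies $\|\hat P-P\|_\infty\le2h\sqrt\rho$.*

*Proof.* Let $e_\alpha$ be the root mean square error of the nodes at the prefix $\alpha$. Then $\sum_\alpha P(\alpha)=h$ and $\sum_\alpha P(\alpha)e_\alpha^2=h\rho$. The telescoping identity

$$
\hat P(a)-P(a)=\sum_iP(a_{<i})\big(\hat P(a_i\mid a_{<i})-P(a_i\mid a_{<i})\big)\prod_{i'>i}\hat P(a_{i'}\mid a_{<i'})
$$

bounds the respective norm by $2\sum_\alpha P(\alpha)e_\alpha$. By Cauchy–Schwarz this is at most $2h\sqrt\rho$. ∎

Shallow trees are thus robust, and deep trees are fragile. We use shallow trees to estimate the mass of a hash bucket, and deep trees only to remove the small contribution of collisions.

**Theorem 1.** *There is a deterministic reduction with $O(\log^6k)$ training and test calls and regret factor $580$.*

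*Proof.* Let $L=\max(2,\lceil\log k\rceil)$ and choose $\beta=2^b\in[L,2L)$. Identify $\Sigma^2$ with the field $\mathbb F$ of size $\beta^2$. Identify a label $z\in\{0,1\}^L$ with the polynomial $z(u)=\sum_lz_lu^{l-1}$. Distinct labels agree on at most a fraction $1/L$ of $\mathbb F$. Training consists of three groups:

1. For all $u,v\in\mathbb F$, a code tree of depth $4$ for $(z(u),z(v))$.
2. For all $u\in\mathbb F$, a binary tree of depth $2b+L\le3L$ for $(z(u),z)$.
3. For all $u,v\in\mathbb F$ and $l\le L$, a code tree of depth $2$ for $z(v)$, with a separate tree for each value of $(z(u),z_{\le l})$.

Each feature consists of $x$ and the name of the node. Repeat each group the least number of times that makes it at least as long as the longest group. The list has length $O(L^6)$, and every group makes up at least a fifth of it.

Fix $x$. Let $\rho$ be the oracle's regret, and let $\rho_1,\rho_2,\rho_3$ be its regrets on the three groups. Then $\rho_1+\rho_2+\rho_3\le5\rho$. For a query $y$, define

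$$
\begin{aligned}
H_{uv}&=p\{z:z(u)=y(u),\ z(v)=y(v)\},\\
A_{ul}&=\{z:z(u)=y(u),\ z_{<l}=y_{<l},\ z_l\ne y_l\},\\
\gamma_{ul}&=\mathbb E_v\,p\big(z(v)=y(v)\mid A_{ul}\big).
\end{aligned}
$$

Here $u$ and $v$ are uniform on $\mathbb F$, and $\gamma_{ul}=0$ if $p(A_{ul})=0$. Splitting the labels $z\ne y$ by their first differing bit gives

$$
p_y=\mathbb E_{u,v}H_{uv}-\mathbb E_u\sum_lp(A_{ul})\gamma_{ul},\qquad \gamma_{ul}\le\frac1L,\qquad \mathbb E_u\sum_lp(A_{ul})\le\frac1L .
$$

The test algorithm evaluates this formula for $p_y$. It estimates $H_{uv}$ from group 1, $p(A_{ul})$ from group 2 and $\gamma_{ul}$ from group 3, clipping $\hat\gamma_{ul}$ to $[0,1/L]$.

By Lemma 3 and Jensen's inequality, the first term has error at most $8\sqrt{\rho_1}$. For fixed $u$ the sets $A_{ul}$ are disjoint, so

$$
\mathbb E_u\sum_l|\hat p(A_{ul})-p(A_{ul})|\,\hat\gamma_{ul}\le\frac1L\cdot6L\sqrt{\rho_2}.
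$$

Let $\rho_{uvl}$ be the regret of the tree in group 3 that is trained on $A_{ul}$. Then $\mathbb E_{u,v}\sum_lp(A_{ul})\rho_{uvl}\le L\rho_3$, and Cauchy–Schwarz gives

$$
\mathbb E_u\sum_lp(A_{ul})|\hat\gamma_{ul}-\gamma_{ul}|\le4\,\mathbb E_{u,v}\sum_lp(A_{ul})\sqrt{\rho_{uvl}}\le4\sqrt{1/L}\,\sqrt{L\rho_3}.
$$

Altogether $(\hat p_y-p_y)^2\le(8^2+6^2+4^2)\cdot5\rho=580\rho$. It remains to average over $(x,y)$. ∎

## 6 Optimality of the Tree

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$. If a deterministic reduction makes at most $m$ training calls, where $m\ge\log k$, and at most $q$ test calls, then its regret factor satisfies*

$$
C\ge c\,\frac{\log^2k}{(m/\log k)^7\log^9(2mq)} .
$$

We first normalize the reduction. Since $C\ge1$, we may assume that $k$ is large and $m\le\log^2k$. Keep only the labels whose lists have the most common length. At least $k/m\ge\sqrt k$ labels remain. Repeat all their examples equally often, so that the common length lies in $[m,2m)$. This does not change $D'$.

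These steps affect only the constant $c$. From now on there are $2^L$ labels, every list has length exactly $m$, and $m\ge L$. Let $N$ be the least power of two with $N\ge\max(m,q,64)$, and put

$$
K=N^{40},\qquad r=\log K,\qquad T=\lceil m/L\rceil .
$$

We must prove $C=\Omega\big(L^2/(T^7r^9)\big)$, and we may assume $C\le L^2$.

### 6.1 Twins at a Single Scale

Let $\pi$ be uniform on a set $Z$ of labels. The *depth* of a node $j$ in $Z$ is $-\log\pi\{z:j\in S(z)\}$, which may be infinite. For the complete binary tree, with $Z$ the set of all leaves, this is the usual depth. Since each label has at most $m$ nodes,

$$
\#\{j:\ j\text{ has depth less than }d\}\le m2^d. \tag{3}
$$

In a tree, the twin of $y$ will be the uniform distribution on a small subtree containing $y$. A general reduction may contain many unrelated trees, or no tree at all. The following lemma, proved in Appendix A, finds the substitutes for subtrees.

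**Lemma 4.** *Let $\pi$ be a positive measure on a finite set $G$. Let each $z\in G$ carry a set $M(z)$ of at most $t$ marks. Let $b,d\ge0$. Suppose that there are at most $2^{d+b}$ marks in total, and that each is carried by a set of mass at most $2^{-d}$.*

*Then every $M(z)$ can be partitioned into nonempty clusters so that the nonempty cells $G_\Gamma=\{z:\Gamma\text{ is a cluster of }z\}$ satisfy:*

1. *$\pi\{z\in G_\Gamma:a\in M(z)\}\le2^{-b}\pi(G_\Gamma)$ for every mark $a\notin\Gamma$.*
2. *$\sum_\Gamma\pi(G_\Gamma)\big(\log\frac1{\pi(G_\Gamma)}-d\big)\le t(2b+3)+1$, and all terms are nonnegative.*

Fix $d\ge0$. Call a node *shallow* if its depth is less than $d$, a *window node* if its depth lies in $[d,d+r)$, and *deep* otherwise.

**Lemma 5.** *Let $t\ge1$, and let $G\subseteq Z$ consist of labels with at most $t$ window nodes. For each $y\in G$ there is a measure $\tau_y$, the twin of $y$, which is a sum of at most $\min(t,m)$ uniform distributions on subsets of $G$. We call these subsets the cells of $y$. The twins have the following properties.*

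*(a) $\sum_{y\in G}\pi_y\tau_y\le m\pi$.*

*(b) The labels $y\in G$ that have a cell of $\pi$-mass below $2^{-d-72tr}$ have total mass at most $1/8$.*

*(c) Suppose $|Z|\ge K2^d$. For each $y\in G$, let $g^y$ be any representation of $y$, at any $p^y$, with $\|g^y\|_2\le N^{10}$. Let $F^y_j$ be its terms, and let $f_y=p^y_y+\sum_{j\text{ shallow}}F_j^y$. Then*

$$
\sum_{y\in G}\pi_y\,\big|f_y(y)-\tau_y(f_y)\big|\le N^{-7}.
$$

*Proof.* Give $z\in G$ the mark $(j,n_j(z),\lfloor Ks_j(z)\rfloor)$ for each of its window nodes $j$. A node has at most $m(mK+1)\le K^2$ possible marks. By (3), there are at most $mK2^d\cdot K^2\le2^{d+4r}$ marks. Apply Lemma 4 with $b=4r$, and let $\tau_y$ be the sum of $\pi(\cdot\mid G_\Gamma)$ over the clusters $\Gamma$ of $y$.

The matrix $(\tau_y\{z\})_{y,z\in G}$ is symmetric and nonnegative, with row sums at most $m$. This gives (a). Part (b) follows from Markov's inequality, since $t(8r+3)+1\le9tr$.

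For (c), we work in $L^2(\pi)$ and define

$$
(\Delta f)(y)=\begin{cases}f(y)-\tau_y(f),&y\in G,\\0,&y\notin G.\end{cases}
$$

The symmetry and the row sums give $\|\Delta\|\le m+1\le2N$.

*Window nodes are nearly annihilated by $\Delta$.* Let $\mathcal U$ be the list of the functions $n_j$ and $s_j$ over all window nodes $j$. Fix $y\in G$ and a cluster $\Gamma$ of $y$.

If $j$ has a mark in $\Gamma$, then throughout $G_\Gamma$ we have $n_j=n_j(y)$ and $|s_j-s_j(y)|\le1/K$. Each window node of $y$ has a mark in exactly one cluster of $y$.

If the window node $j$ has no mark in $\Gamma$, then Lemma 4 gives $\mathbb E[n_j\mid G_\Gamma]\le m\cdot K^2\cdot K^{-4}$. These conditional means sum to at most $m$. So the conditional means of $n_j$ and $s_j$, over all such $j$, form a vector of Euclidean norm at most $\sqrt2\,m/K$.

Summing over the at most $m$ clusters of $y$, we obtain

$$
\Big(\sum_{u\in\mathcal U}(\Delta u)(y)^2\Big)^{1/2}\le\frac{\sqrt m+\sqrt2\,m^2}{K}\le\frac{3N^2}K . \tag{4}
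$$

*Deep nodes have small norm.* By (2), we can write

$$
f_y=h_y-\sum_{u\in\mathcal U}\alpha_{yu}u,\qquad h_y=1_y-\sum_{j\text{ deep}}F^y_j,\qquad \sum_u\alpha_{yu}^2\le2N^{20}.
$$

For every $z$, Cauchy–Schwarz gives $\big(\sum_{j\text{ deep}}F_j^y(z)\big)^2\le m^2\sum_{j\in S(z),\ j\text{ deep}}(g_j^y)^2$. Each deep node belongs to a set of labels of mass at most $1/(K2^d)$, and $\pi_y\le1/(K2^d)$. Hence

$$
\|h_y\|\le2N^{11}(K2^d)^{-1/2}. \tag{5}
$$

*Shallow nodes span few dimensions.* Let $V$ be the span of the constant function and of all $n_j,s_j$ with $j$ shallow. Let $\Pi$ be the orthogonal projection onto $\Delta V$. By (3), its rank is at most $3N2^d$. Since $f_y\in V$,

$$
\Delta f_y=\Pi\Delta h_y-\sum_u\alpha_{yu}\Pi\Delta u .
$$

Evaluate this identity at $y$ and average. If $(e_i)$ is an orthonormal basis of $\Delta V$, then $|(\Pi f)(y)|\le\|f\|\big(\sum_ie_i(y)^2\big)^{1/2}$, and the $\pi$-mean of $\sum_ie_i^2$ is the rank. Cauchy–Schwarz, (4) and (5) now give

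$$
\begin{aligned}
\sum_{y\in G}\pi_y|(\Delta f_y)(y)|
&\le\sqrt{3N2^d}\,\max_y\|\Delta h_y\|+\sqrt2N^{10}\Big(\sum_u\|\Delta u\|^2\Big)^{1/2}\\
&\le 7N^{-7.5}+5N^{-28}\le N^{-7}.
\end{aligned}
$$

This proves (c). ∎

The twins depend only on the training algorithm and on $Z$, $G$ and $d$. Part (c) holds for all representations, so these may be chosen after the twins are known.

### 6.2 Twins at Many Scales

Set

$$
t=512Tr,\qquad \ell=72tr,\qquad w=512T\ell,\qquad I=\Big\lfloor\frac L{16\ell}\Big\rfloor,\qquad R=\Big\lfloor\frac L{16wr}\Big\rfloor .
$$

If $R=0$, then $L=O(T^2r^3)$ and the theorem follows from $C\ge1$. So assume $R\ge1$. Then $L/(32\ell)\le I\le N$, $R\le I/4$ and $2^{-\ell}\le1/K$.

Draw a uniform label $Y$. For $i=0,\dots,I-1$, independently draw an offset $U_i$ uniform on $\{0,\dots,\ell/r-1\}$ and a uniformly random coloring $\chi_i:J\to\{1,\dots,K\}$. Let $\Xi$ denote all offsets and colorings.

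We reveal information about $Y$ in $I$ rounds, starting from the set $Z_0$ of all labels. In round $i$, the measure $\pi_i$ is uniform on $Z_i$, and all depths are taken in $Z_i$.

1. Let $H_i$ be the set of nodes of depth less than $4\ell i+3\ell$. Let the *block* $J_i\subseteq H_i$ consist of those of depth at least $4\ell i$.
2. Put $d_i=4\ell i+rU_i$. Let $G_i$ be the set of $z\in Z_i$ that have at most $t$ nodes with depth in $[d_i,d_i+r)$ and satisfy $\sum_{j\in J_i}n_j(z)\le w$. Apply Lemma 5 to $Z_i,G_i,d_i$, making all choices by a fixed rule.
3. The round is *available* if $Y\in G_i$ and all cells of $Y$ have mass at least $2^{-d_i-\ell}$. It is *used* if it is available and fewer than $R$ earlier rounds were used.
4. If the round is used, let $\tau_i$ be the twin of $Y$, and announce the set of colors $\chi_i(S(Y)\cap J_i)$. Otherwise let $\tau_i=0$ and announce "unused".
5. Let $Z_{i+1}$ consist of the labels in $Z_i$ that, in place of $Y$, would have produced the same announcement.

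Given $\Xi$ and the announcements before round $i$, the label $Y$ is uniform on $Z_i$. By construction,

$$
\tau_i\le m2^{d_i+\ell}\pi_i,\qquad \sum_j\tau_i(n_j)\le m^2,\qquad \sum_{j\in J_i}\tau_i(n_j)\le tw. \tag{6}
$$

Since $d_i\le4\ell i+\ell$, the first of these bounds implies

$$
\tau_i(n_j)\le m^2/K\qquad\text{for all }j\notin H_i. \tag{7}
$$

**Lemma 6.** *With probability at least $1/3$, all of the following hold.*

*(a) $|Z_I|\ge2^{L/2}$.*

*(b) The sets $S(Y)\cap J_i$ are pairwise disjoint.*

*(c) Exactly $R$ rounds are used.*

*(d) For all $i\ne i'$, the overlap $O_{ii'}=\sum_{j\in J_i\setminus S(Y)}\tau_i(n_j)\,\tau_{i'}(n_j)$ is at most $N^{-24}$.*

*Proof.* (a) Given $\Xi$, the number of possible sequences of announcements is at most $2^I(K+1)^{wR}\le2^{L/4}$. So the labels are partitioned into at most $2^{L/4}$ classes, and $Z_I$ is the class of $Y$. It has size below $2^{L/2}$ with probability at most $2^{-L/4}$.

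(b) For $i'<i$, inequality (3) gives

$$
\sum_{j\in H_{i'}\cap J_i}\pi_i\{z:j\in S(z)\}\le m2^{4\ell i'+3\ell}\,2^{-4\ell i}\le m/K . \tag{8}
$$

Since $J_{i'}\subseteq H_{i'}$, property (b) fails with probability at most $N^3/K$.

(c) Let $w_i=\sum_{j\in J_i}n_j(Y)$. When (b) holds, $\sum_iw_i\le m$. Therefore

$$
\mathbb E\sum_iw_i\le m+Im\,N^3/K\le2m .
$$

The $\ell/r$ possible windows of round $i$ are disjoint subsets of $J_i$, and $U_i$ is independent of $(Y,Z_i)$. So the expected number of window nodes of $Y$, summed over all rounds, is at most $2mr/\ell$. By Markov's inequality, the expected number of rounds with $Y\notin G_i$ is at most

$$
\frac{2m}w+\frac{2mr}{\ell t}\le\frac{L}{128\ell}\le\frac I4 .
$$

By Lemma 5(b), small cells make at most $I/8$ further rounds unavailable in expectation. Another application of Markov's inequality shows that, with probability at least $1/2$, at least $I/4\ge R$ rounds are available.

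(d) First let $i'>i$. Condition on $Y$ and on all offsets and colorings other than $\chi_i$. This fixes $J_i$, $\tau_i$ and whether round $i$ is used. We may assume that it is used.

The color of a node $j\in J_i\setminus S(Y)$ is announced with probability at most $m/K$. If it is not announced, no label of $Z_{i+1}$ has the node $j$, and so $\tau_{i'}(n_j)=0$. By (6), $\mathbb E\,O_{ii'}\le m^5/K$.

Now let $i'<i$. By (6) and (7), the nodes outside $H_{i'}$ contribute at most $m^4/K$. For the remaining nodes, condition on $\Xi$ and the announcements before round $i$. By Lemma 5(a), the conditional mean of $\tau_i(n_j)$ is at most $m^2\pi_i\{z:j\in S(z)\}$. Also $\tau_{i'}(n_j)\le m^2$. By (8), these nodes contribute at most $m^5/K$ in expectation.

In both cases $\mathbb E\,O_{ii'}\le2N^{-35}$. Markov's inequality and a union bound show that (d) fails with probability at most $2N^{-9}$.

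The four failure probabilities sum to less than $2/3$. ∎

### 6.3 From Twins to Regret

*Proof of Theorem 2.* We build a distribution from $Y$ and its twins, and show that every used round forces a large coefficient on a node of $Y$.

*The distribution.* Let $\theta=N^{-6}$ and $\kappa=N^{-16}$. For every outcome $(Y,\Xi)$, Lemma 2 provides a distribution

$$
p=(1-\varepsilon)\delta_Y+\theta\sum_i\tau_i+\kappa\nu,\qquad \varepsilon=\theta\sum_i\tau_i(1)+\kappa\le2N^{-4},
$$

and a representation $g$ of $Y$ at $p$ with cost at most $2C/m$. Since $C\le L^2\le m^2$, we have $\|g\|_2^2\le4N^{18}\le N^{20}$. For every measure $0\le p'\le p$, Cauchy–Schwarz gives

$$
\sum_jp'(|F_j|)\le\Big(\sum_jg_j^2\,p(n_j)\Big)^{1/2}\big(m\,p'(1)\big)^{1/2}\le N\sqrt{2p'(1)}. \tag{9}
$$

*The shallow part is close to one on each twin.* Let $f^{(i)}$ be $p_Y$ plus the sum of $F_j$ over the nodes of depth less than $d_i$ in $Z_i$.

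Condition on $\Xi$ and the announcements before round $i$. Then $p$ and $g$ are functions of $Y$, which is uniform on $Z_i$. If $|Z_i|\ge2^{L/2}$, then $|Z_i|\ge K2^{d_i+\ell}$, because $d_i+\ell\le L/4$ and $r\le L/4$. In that case Lemma 5(c) applies. By Markov's inequality and a union bound, with probability at least $1-N^{-5}$, every used round with $|Z_i|\ge2^{L/2}$ satisfies

$$
\big|f^{(i)}(Y)-\tau_i(f^{(i)})\big|\le1/N . \tag{10}
$$

Fix an outcome for which this and all conclusions of Lemma 6 hold, and fix a used round $i$.

Put $p'=p-(1-\varepsilon)\delta_Y$. Since $p(F_j)=0$, we have $(1-\varepsilon)F_j(Y)=-p'(F_j)$. So (9) gives $\sum_j|F_j(Y)|\le4/N$. Evaluating (2) at $Y$ shows that $f^{(i)}(Y)\ge1-4/N$. With (10), we get

$$
\tau_i(f^{(i)})\ge1-5/N . \tag{11}
$$

*The block must cancel the shallow part.* Integrate (2) against $\tau_i$. Every node not included in $f^{(i)}$ lies in $J_i$ or outside $H_i$, so

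$$
\tau_i(f^{(i)})\le\tau_i(1_Y)+\sum_{j\notin H_i}|\tau_i(F_j)|+\sum_{j\in J_i}|\tau_i(F_j)| . \tag{12}
$$

By (6), the first term is at most $m2^{d_i+\ell}/|Z_i|\le m/K\le1/N$. By (6), (7) and Cauchy–Schwarz, the second is at most $N^{10}(m^4/K)^{1/2}\le1/N$.

*Nodes outside $S(Y)$ contribute little.* Let $j\in J_i\setminus S(Y)$. Then $F_j(Y)=0$, and the equation $p(F_j)=0$ becomes

$$
\tau_i(F_j)=-\sum_{i'\ne i}\tau_{i'}(F_j)-\frac\kappa\theta\,\nu(F_j).
$$

We also have $|\tau_i(F_j)|\le|g_j|\tau_i(n_j)$. Combining the two gives

$$
|\tau_i(F_j)|\le|g_j|\sum_{i'\ne i}\min\{\tau_i(n_j),\tau_{i'}(n_j)\}+\frac\kappa\theta\,\nu(|F_j|).
$$

Sum over $j$. For the first term, use $\min(a,b)\le\sqrt{ab}$, Cauchy–Schwarz and Lemma 6(d). For the second, use (9) with the measure $\kappa\nu$. This yields

$$
\sum_{j\in J_i\setminus S(Y)}|\tau_i(F_j)|\le N^{10}\sum_{i'\ne i}\sqrt{O_{ii'}}+\frac{N\sqrt{2\kappa}}\theta\le\frac3N . \tag{13}
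$$

*The nodes of $Y$ pay in every used round.* From (11), (12) and (13),

$$
\sum_{j\in J_i\cap S(Y)}|g_j|\,\tau_i(n_j)\ge1-\frac{10}N\ge\frac12 .
$$

By the last bound in (6), some $j\in J_i\cap S(Y)$ has $|g_j|\ge1/(2tw)$. By Lemma 6(b) and (c), the used rounds supply $R$ distinct such nodes. Each has $p(n_j)\ge p_Y\ge1/2$. The cost bound therefore gives

$$
\frac{2C}m\ge\frac{R}{8t^2w^2}.
$$

Finally, $m\ge TL/2$, $R\ge L/(32wr)$, $t=\Theta(Tr)$ and $w=\Theta(T^2r^2)$. Hence

$$
C\ge\frac{TL^2}{1024\,t^2w^3r}=\Omega\Big(\frac{L^2}{T^7r^9}\Big).
$$

This proves the theorem. ∎

Together with the binary tree of [3], Theorem 2 gives the answer to Langford's question.

**Corollary 1.** *No deterministic reduction with $O(\log k)$ computation has a constant regret factor. Every deterministic reduction with $O(\log k)$ training calls and $(\log k)^{O(1)}$ test calls has factor $\Omega(\log^2k/(\log\log k)^9)$, and the binary tree attains $\lceil\log k\rceil^2$.*

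### 6.4 Training Calls vs Test Calls

The two budgets play very different roles in Theorem 2, as direct substitution shows.

**Corollary 2.** *Consider deterministic reductions with at most $2^{(\log k)^{o(1)}}$ test calls. With $(\log k)^{1+o(1)}$ training calls, the regret factor is at least $(\log k)^{2-o(1)}$. A constant factor requires at least $(\log k)^{9/7-o(1)}$ training calls.*

The proof explains this asymmetry. The test budget serves only to bound $\|g\|_2$, and a larger bound is absorbed by widening the window logarithmically. The training budget determines how many nodes a label can have in each block, and hence how thinly the coefficients can be spread.

## 7 Discussion and Conclusion

The factor $\log^2k$ of the conditional probability tree is, up to a power of $\log\log k$, unavoidable for deterministic reductions in logarithmic time. This settles the problem of [6] through its negative alternative. Together, Theorems 1 and 2 also show that the deterministic cost of a constant factor lies between $(\log k)^{9/7-o(1)}$ and $O(\log^6k)$ calls.

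Two gaps remain. We have not determined the exponent between $9/7$ and $6$, and we do not know whether the factor $(\log\log k)^9$ can be removed.

The lower bound is specific to the model of Section 3. It uses that a label has few nodes and that every example has weight at least $1/m$, so it does not cover randomized training or arbitrary importance weights. Lemma 1 uses a deterministic test algorithm and oracles of arbitrarily small regret. The bound therefore does not address randomized prediction or guarantees with an additive error term.

## A Proof of the Clustering Lemma

*Proof of Lemma 4.* Let $\psi(x)=x\log(1/x)$, with $\psi(0)=0$. Among the finitely many ways to partition all the sets $M(z)$, choose one that minimizes

$$
\Phi=\sum_\Gamma\big[\psi(x_\Gamma)+(b+3-d)x_\Gamma\big],\qquad x_\Gamma=\pi(G_\Gamma).
$$

*Second claim.* Consider the partition into singletons, and let $\sigma\le t$ be the total mass of its cells. There are at most $2^{d+b}$ cells, so concavity gives

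$$
\sum_\Gamma\psi(x_\Gamma)\le\sigma(d+b)+\psi(\sigma)\le\sigma(d+b)+1 .
$$

Here and in the statement, $\pi$ has total mass at most one, as it does in Lemma 5. Thus the minimum of $\Phi$ is at most $t(2b+3)+1$, and the sum in the second claim is at most $\Phi$. Its terms are nonnegative because the elements of a cell share a mark, so that $x_\Gamma\le2^{-d}$.

*First claim.* Suppose that $a\notin\Gamma$ and that $E=\{z\in G_\Gamma:a\in M(z)\}$ has mass $\eta>2^{-b}x_\Gamma$. For every $z\in E$, merge $\Gamma$ with the cluster of $z$ that contains $a$. Let $\eta_\Lambda$ be the mass of those $z\in E$ for which this second cluster is $\Lambda$. All sums below run over the $\Lambda$ with $\eta_\Lambda>0$.

We have $\sum_\Lambda\eta_\Lambda=\eta$. We also have $\sum_\Lambda x_\Lambda\le2^{-d}$, since these cells are disjoint and all their elements carry $a$.

The merge decreases $x_\Gamma$ by $\eta$, decreases each $x_\Lambda$ by $\eta_\Lambda$, and increases each $x_{\Gamma\cup\Lambda}$ by $\eta_\Lambda$. These clusters are all distinct. Concavity of $\psi$ gives

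$$
\psi(x-u)-\psi(x)\le u\log x+u\log e,\qquad \psi(x+u)-\psi(x)\le\psi(u).
$$

Since $2\log e<3$, the change in $\Phi$ is at most

$$
\eta\log x_\Gamma+\sum_\Lambda\eta_\Lambda\log\frac{x_\Lambda}{\eta_\Lambda}+3\eta-(b+3-d)\eta .
$$

By Jensen's inequality, the sum is at most $\eta\log(2^{-d}/\eta)$. The change is therefore at most $\eta\big(\log(x_\Gamma/\eta)-b\big)<0$, which contradicts minimality. ∎
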